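# Partial solutions in high-dimensional Gaussian mixture clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can Bayesian message passing find some clusters of a symmetric Gaussian mixture and permanently miss the others? We study $m=\alpha n$ points in $n\to\infty$ dimensions, drawn from $r$ clusters with signal-to-noise ratio $\rho$. For large $r$ we classify the stable fixed points of the matrix-valued state evolution, without assuming permutation symmetry. Each one recovers a subset of the clusters almost perfectly and merges all the others. Let $\Lambda=\alpha\rho^2/r$. Between $\Lambda\approx2\log r$ and a new threshold $\Lambda\approx8\log r$, which lies inside the hard phase, there are exactly $2^r$ stable fixed points, one for each subset. Above this threshold a proper subset is stable exactly when more than $\Lambda$ clusters are left over. We also compute the free-energy barrier around the uninformative state. It is crossed by a single cluster, and is smaller by a factor $r$ than the symmetric ansatz predicts.

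---

Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborová [1] derived the phase diagram of clustering for a mixture of $r$ equally likely Gaussians in high dimension. They reduced the state evolution (SE) of approximate message passing (AMP) to one scalar equation by treating all clusters alike. In the hard phase their analysis finds two stable solutions. One carries no information on the labels, and the other recovers every cluster equally well.

Their simulations show a third behavior. The caption of Fig. 3 in [1] reports runs with $r=20$, below the algorithmic threshold, in which AMP recovers only some of the clusters. This is attributed there to finite size. Finite size may explain how the algorithm leaves the uninformative state, but it does not explain why the algorithm then stops halfway.

We therefore ask three questions. (i) Are there stable states, at infinite size, that know some clusters and not others? (ii) Which subsets or groupings of the clusters can occur? (iii) Is it cheaper to leave the uninformative state with one cluster or with all of them together? We answer these questions rigorously by studying the SE on its whole domain, whose dimension is of order $r^2$.

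## I. Model and setting

The data are $x_j=\sqrt{\rho/n}\,V_{t_j}+U_j$ for $j\le m=\alpha n$. The vectors $V_1,\dots,V_r$ and $U_j$ are standard Gaussian in $\mathbb R^n$, the labels $t_j$ are uniform in $[r]$, and all are independent. The limit $n\to\infty$ is taken first. Set
$$\Lambda=\frac{\alpha\rho^2}{r},\qquad \kappa=\frac{\alpha\rho}{r}=\sqrt{\frac{\alpha\Lambda}{r}},\qquad \Lambda'=\frac{\Lambda}{1+\kappa}.$$
For large $r$, the spinodal threshold $\rho_{\rm sp}$ and the information-theoretic threshold $\rho_{\rm IT}$ of [1] correspond to $\Lambda\sim2\log r$ and $\Lambda\sim4\log r$. The algorithmic threshold $\rho_c=r/\sqrt\alpha$ corresponds to $\Lambda=r$. We write $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/r$.

The state of the SE is the *confusion matrix* $P$, which is $rM_s$ in the notation of [1]. Its entry $P_{ij}$ is the mean weight given to label $j$ for a point of cluster $i$. It belongs to the compact convex set $\mathcal D$ of symmetric positive semidefinite matrices with nonnegative entries and unit row sums. Given $P\in\mathcal D$, put
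$$A=(I+\kappa P)^{-1},\qquad Q=\Lambda PA,\qquad \mu_i=Q^{1/2}e_i. \tag{1}$$
Let $y=\mu_t+Z$, with $t$ uniform in $[r]$ and $Z\sim N(0,I_r)$. The posterior law $p$ of $t$ and the posterior covariance $\Sigma$ of $e_t$ are given by
$$L_i=e^{\mu_i\cdot y-|\mu_i|^2/2},\qquad p_i=\frac{L_i}{\sum_jL_j},\qquad \Sigma=\operatorname{diag}(p)-pp^\top .$$
Write $\mathbb E_i$ for expectation given $t=i$. Bayes' rule gives $r\,\mathbb E[p_if(y)]=\mathbb E_if(y)$. One step of the SE of [1], in which $Q=\rho M_v$, is the map $T:\mathcal D\to\mathcal D$,
$$T(P)_{ij}=r\,\mathbb E[p_ip_j]=\mathbb E_i\,p_j. \tag{2}$$
The matrix $J/r$ is always a fixed point, the uninformative one.

The map $T$ describes the actual algorithm. Start AMP from the posterior means of the labels given independent side information about each label, and let $P_0$ be their confusion matrix. After $k$ iterations, the empirical confusion matrix tends to $T^k(P_0)$ as $n\to\infty$ [1], [2].

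Let $K(Q)=\mathbb E\log\big(\frac1r\sum_iL_i\big)$. We use the standard Gaussian-channel identities [3]
$$\nabla K=\tfrac12\,\mathbb E[pp^\top],\qquad \nabla^2K[H]=\tfrac12\,\mathbb E[\Sigma H\Sigma], \tag{3}$$
which extend continuously to singular $Q$. In particular $\mathbb E[pp^\top]$ increases with $Q$ in the semidefinite order. Since $dQ=\Lambda A\,dP\,A$, the derivative of $T$ on symmetric matrices is
$$T'(P)[\Delta]=\Lambda r\,\mathbb E[\Sigma A\Delta A\Sigma]. \tag{4}$$
Let $\sigma(P)$ be its spectral radius. A fixed point is **stable** if $\sigma\le1$ and **attracting** if $\sigma<1$. It **resolves** the set $\{i:P_{ii}>1/2\}$. It **merges** $i$ and $j$ if rows $i$ and $j$ of $P$ coincide. In that case $\mu_i=\mu_j$ and $p_i=p_j$, so nothing distinguishes the two clusters.

Finally, take the Bethe free energy of [1], maximize over $M_s$, and discard the direction $\mathbf 1$, which decouples and describes only the mean of the data. The result is
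$$\phi(Q)=\tfrac12\operatorname{Tr}\big[-\log(I-Q/\rho)-Q/\rho\big]-\alpha K(Q) \tag{5}$$
on $\mathcal Q=\{0\preceq Q\prec\rho I,\ Q\mathbf 1=0\}$. A state $P$ corresponds to the point $\Pi Q\Pi\in\mathcal Q$, with $Q$ as in (1).

## II. Relation to previous works

Much of the picture in [1] has since been made rigorous. Miolane [4] proved the replica formula as a variational problem over matrices, and Banks et al. [5] bounded the information-theoretic threshold by moment methods. Celentano, Montanari and Wu [6] showed that the matrix SE with side information limits all first-order methods. Low-degree evidence for hardness is given in [7], and for more clusters than dimensions in [8]. These works locate thresholds and optimal errors, but do not list the stable states.

Explicit analyses of the SE for clustering use the symmetric ansatz [1], [9], [10]. Coexisting fixed points of belief propagation in other block models appear in [11], and phases in which groups merge were found numerically in [12]. Instability under the splitting of a cluster goes back to deterministic annealing [13]. The closest structural theorem that we know describes the local optima of the population likelihood of a well-separated mixture [14]. That is a different landscape, in which several groups of true centers can each be fitted by one center. To our knowledge, the stable fixed points of (2) have not been classified before.

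Two ingredients have precedents. The exponential recursion behind Theorem 3 is familiar from the hidden clique problem [15]. A reduction from matrix to scalar overlaps, analogous to Theorem 2(b), was proved in [16] for priors with independent coordinates.

## III. Summary of main results

**Theorem 1.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$. Let $r$ be sufficiently large and $\Lambda\le r/\varepsilon$. For $R\subseteq[r]$ write $\ell=r-|R|$.*

- **(a) NO CLUSTER.** *If $\Lambda\le(2-\varepsilon)\log r$, then $J/r$ is the only fixed point.*
- **(b) ANY SUBSET.** *If $(2+\varepsilon)\log r\le\Lambda\le(8-\varepsilon)\log r$, then each $R$ is resolved by exactly one stable fixed point. There are therefore exactly $2^r$ stable fixed points.*
- **(c) LARGE REMAINDER.** *Let $\Lambda\ge(8+\varepsilon)\log r$ and $|\ell-\Lambda|\ge1/\Lambda$. Then $R$ is resolved by exactly one stable fixed point if $\ell=0$ or $\ell>\Lambda$, and by none if $0<\ell<\Lambda$.*

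*Each of these fixed points is attracting and merges all clusters outside $R$. For $i\in R$ it has $1-P_{ii}=O(e^{-c\Lambda})$, where $c=c(\alpha,\varepsilon)>0$.*

In regime (c), provided $\Lambda$ is at distance at least $1/\Lambda$ from the integers, the number of stable fixed points is exactly
$$1+\sum_{\ell>\Lambda}\binom r\ell .$$
This is exponential in $r$ for every fixed ratio $\rho/\rho_c<1$, and it equals one above $\rho_c$. The symmetric ansatz sees only $R=\emptyset$ and $R=[r]$. By Lemma 2 below, these counts are also the numbers of local minima of $\phi$.

We call the other stable fixed points *partial solutions*. The condition $\ell>\Lambda$ says that a partial solution recovers a fraction
$$\frac{|R|}{r}<1-\frac{\rho^2}{\rho_c^2}$$
of the clusters. To interpret it, delete the points of the resolved clusters. What remains is a mixture of $\ell$ clusters with sample ratio $\alpha\ell/r$, and it is below its own algorithmic threshold exactly when $\ell>\Lambda$.

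This interpretation fails below $\Lambda\approx8\log r$, that is, below $\rho\approx2\rho_{\rm sp}\approx\sqrt2\,\rho_{\rm IT}$. There the points of a small remainder are absorbed by the resolved clusters. AMP can then hold $r-1$ clusters almost perfectly and never find the last one.

Two features of the classification hold for every number of clusters.

**Theorem 2.** *Let $r\ge2$ and $\alpha,\rho>0$ be arbitrary.*

*(a) Every stable fixed point other than $J/r$ has a cluster that is merged with no other.*

*(b) Every global minimizer of $\phi$ is a multiple of $\Pi$.*

So an informative state that only sorts the clusters into groups of size at least two is never stable. Partial solutions are always metastable.

For the last result, define the *height* of a path in $\mathcal Q$ as the maximum of $\phi$ along it. Let $\mathcal B$ be the infimum of the heights of continuous paths from $0$ to any other local minimum.

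**Theorem 3.** *Fix $\alpha>0$ and $\lambda=\rho^2/\rho_c^2\in(0,1)$. Let $s_*>0$ solve $s_*=\lambda(e^{s_*}-1)$, and put*
$$\Psi=\frac{s_*^2}{4\lambda}-\frac{e^{s_*}-1-s_*}{2}>0 .$$
*As $r\to\infty$,*
$$\mathcal B=\frac{\alpha}{r^2}\big(\Psi+o(1)\big).$$
*Every such path of height $(1+o(1))\mathcal B$ passes within Frobenius distance $o(1)$ of $s_*e_ie_i^\top$ for some $i$. Every such path consisting of multiples of $\Pi$ has height at least $(1-o(1))\,r\mathcal B$.*

## IV. State evolution without the symmetric ansatz

The eigenvalues of $P\in\mathcal D$ lie in $[0,1]$, so (1) gives
$$\Lambda'P\preceq Q\preceq\Lambda P,\qquad Q\preceq\Lambda'I. \tag{6}$$
In particular the squared distances $d_{ij}=|\mu_i-\mu_j|^2$ satisfy
$$d_{ij}\le\Lambda(P_{ii}+P_{jj}-2P_{ij}). \tag{7}$$
We also use the identity
$$v^\top\Sigma w=\sum_{i<j}p_ip_j(v_i-v_j)(w_i-w_j). \tag{8}$$

### A. Stability and local minima

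Let $\|T'\|$ be the operator norm of (4) for the Frobenius norm, and define
$$a_i=\mathbb E_i[p_i(1-p_i)^2]\le\min\{T(P)_{ii},\,1-T(P)_{ii}\}.$$

**Lemma 1.** *For $P\in\mathcal D$ and $w\ne0$,*
$$\sigma(P)\ge\frac{\Lambda r\,\mathbb E(w^\top\Sigma w)^2}{(|w|^2+\kappa\,w^\top Pw)^2}. \tag{9}$$
*If $\Sigma\preceq D$ almost surely for a random diagonal matrix $D$, then*
$$\|T'(P)\|\le\Lambda r\max_i\mathbb ED_{ii}^2. \tag{10}$$
*Consequently,*
$$\frac{\Lambda}{(1+\kappa)^2}\max_ia_i\le\sigma(P)\le\|T'(P)\|\le4\Lambda\max_ia_i. \tag{11}$$

*Proof.* The operator (4) is the product of the positive semidefinite operator $\Lambda r\,\mathbb E[\Sigma\otimes\Sigma]$ and the positive definite operator $A\otimes A$. Hence
$$\sigma(P)=\max_{H=H^\top\ne0}\frac{\Lambda r\,\mathbb E\operatorname{Tr}(\Sigma H\Sigma H)}{\operatorname{Tr}(A^{-1}HA^{-1}H)}. \tag{12}$$
Taking $H=ww^\top$ gives (9).

For (10), note that $A\preceq I$ and $\mathbb E[\Sigma\otimes\Sigma]\preceq\mathbb E[D\otimes D]$. The last matrix is diagonal, with entries $\mathbb E[D_{ii}D_{jj}]\le\max_k\mathbb ED_{kk}^2$.

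For (11), take $w=e_i$ in (9) and $D_{ii}=2p_i(1-p_i)$ in (10). This $D$ dominates $\Sigma$ by (8), and $r\,\mathbb E[p_i^2(1-p_i)^2]=a_i$. ∎

**Lemma 2.** *Every local minimum of $\phi$ on $\mathcal Q$ is a stable fixed point. Every attracting fixed point is a strict local minimum.*

*Proof.* For $Q\in\mathcal Q$ let $P=J/r+Q(\Lambda I-\kappa Q)^{-1}$, which inverts the correspondence described after (5). By (3), the gradient of $\phi$ is $\frac{\alpha}{2r}G$, where $G=P-r\,\mathbb E[pp^\top]$ satisfies $G\mathbf 1=0$. The Hessian form is
$$\frac{\alpha}{2r\Lambda}\Big(\operatorname{Tr}(A^{-1}HA^{-1}H)-\Lambda r\,\mathbb E\operatorname{Tr}(\Sigma H\Sigma H)\Big).$$
The second claim now follows from (12).

At a local minimum, the first-order conditions are $G\succeq0$ and $\operatorname{Tr}(GQ)=0$, so $GQ=0$. If $Qw=0$ and $w\perp\mathbf 1$, then $w^\top Gw=-r\,\mathbb E(w\cdot p)^2\le0$, so $Gw=0$. Thus $G=0$ and $P$ is a fixed point.

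The operator (4) preserves the semidefinite cone. By the Perron–Frobenius theorem for cones [17], $\sigma$ is an eigenvalue with an eigenvector $\Delta\succeq0$. If $\sigma>1$, then $\Delta\mathbf 1=0$, because $\Sigma\mathbf 1=0$. Then $H=A\Delta A$ is a feasible direction on which the Hessian is negative, which is a contradiction. ∎

### B. A constraint on fixed points

Let $\psi(u)=\log u-u$. This function is concave, and strictly increasing on $(0,1]$.

**Lemma 3.** *If $P$ is a fixed point and $B\subseteq[r]$ has $\ell\ge1$ elements, then*
$$\frac1\ell\sum_{i\in B}\psi(\Lambda P_{ii})\le\psi\Big(\frac{\Lambda}{\ell^2}\sum_{i,j\in B}P_{ij}\Big). \tag{13}$$

*Proof.* Let $\gamma$ be the standard Gaussian density and $S=\sum_kL_k$. Completing the square gives
$$P_{ij}=\int\frac{\gamma L_iL_j}{S}=e^{\mu_i\cdot\mu_j}\,\Gamma(\mu_i+\mu_j),\qquad \Gamma(z)=\int\frac{\gamma(y-z)}{S(y)}\,dy .$$
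The function $S$ is log-convex, so the last integrand is log-concave in $(y,z)$. Marginals of log-concave functions are log-concave [18]. Hence $\Gamma(\mu_i+\mu_j)^2\ge\Gamma(2\mu_i)\Gamma(2\mu_j)$, which reads
$$P_{ij}\ge e^{-d_{ij}/2}\sqrt{P_{ii}P_{jj}} .$$
Taking logarithms and inserting (7) yields
$$\psi(\Lambda P_{ij})\ge\tfrac12\psi(\Lambda P_{ii})+\tfrac12\psi(\Lambda P_{jj}).$$
Average over $i,j\in B$ and apply Jensen's inequality. ∎

*Proof of Theorem 2(a).* If $i\ne j$ are merged, then $w=e_i-e_j$ satisfies $Aw=w$ and $\Sigma w=p_iw$. So $ww^\top$ is an eigenvector of (4) with eigenvalue $\Lambda P_{ii}$.

Suppose that $P$ is stable and that every cluster is merged with another. Since $P\succeq J/r$, we get $\Lambda/r\le\Lambda P_{ii}\le1$ for all $i$. Inequality (13) with $B=[r]$ then forces $P_{ii}=1/r$ for all $i$. The semidefinite matrix $P-J/r$ has trace zero, so it vanishes. ∎

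Theorem 2(b) is proved in the Appendix.

### C. A dichotomy for posterior weights

For a set $B$ of size $\ell$ and $i\in B$, let
$$\tilde p_i=\frac{L_i}{\sum_{j\in B}L_j}\ge p_i,\qquad d=\max_{j,k\in B}d_{jk},\qquad \tilde a_i=\mathbb E_i[\tilde p_i(1-\tilde p_i)^2].$$

**Lemma 4.** *We have*
$$\mathbb E_i\tilde p_i\le\frac{e^d}{\ell},\qquad \operatorname{Var}_i(\tilde p_i)\le\frac{d\,e^{3d}}{\ell^2}. \tag{14}$$
*If $\tilde a_i\le1/27$, then*
$$\mathbb E_i\tilde p_i\le(24\sqrt d+9)\,\tilde a_i\qquad\text{or}\qquad 1-\mathbb E_i\tilde p_i\le24\sqrt d\,\tilde a_i+\sqrt{3\tilde a_i}. \tag{15}$$

*Proof.* Condition on $t=i$, so that
$$\log(L_j/L_i)=(\mu_j-\mu_i)\cdot Z-d_{ij}/2. \tag{16}$$
Write $x=\tilde p_i$ and $a=\tilde a_i$, and let $\bar\mu$ be the mean of the $\mu_j$ over $B$. The arithmetic–geometric mean inequality gives
$$x\le\ell^{-1}e^{(\mu_i-\bar\mu)\cdot Z+d/2},\qquad |\mu_i-\bar\mu|^2\le d .$$
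Hence $\mathbb E_ix\le e^d/\ell$ and $\mathbb E_ix^2\le e^{3d}/\ell^2$. Moreover
$$|\nabla_Zx|=x\,\Big|\sum_{j\in B}\tilde p_j(\mu_i-\mu_j)\Big|\le\sqrt d\,x(1-x).$$
The Gaussian Poincaré inequality $\operatorname{Var}x\le\mathbb E|\nabla x|^2$ completes (14).

For (15), let $q_0$ and $q_1$ be the probabilities of $\{x\le1/3\}$ and $\{x\ge2/3\}$. Let $f(Z)$ be $3x-1$ clipped to $[0,1]$, so that $|\nabla f|\le9\sqrt d\,x(1-x)^2$. Pisier's inequality [19] states that $\mathbb E|f(Z)-f(Z')|\le\sqrt{\pi/2}\,\mathbb E|\nabla f|$ for an independent copy $Z'$. Its left side is at least $2q_0q_1$, so $q_0q_1\le6\sqrt d\,a$.

We also have $1-q_0-q_1\le27a/2\le1/2$. Thus $\max(q_0,q_1)\ge1/4$ and $\min(q_0,q_1)\le24\sqrt d\,a$. Finally, $\mathbb E_ix\le q_1+9a$, and Cauchy–Schwarz gives $1-\mathbb E_ix\le q_0+\sqrt{3a}$. ∎

## V. Analysis for a large number of clusters

In Sections V-A to V-C, the constants $c,C>0$ depend only on $\alpha$ and $\varepsilon$ and may change from line to line. A quantity is *negligible*, written ${\rm negl}$, if it is $O(e^{-c\Lambda})$. Multiplying by a fixed power of $\Lambda$, or taking a square root, preserves negligibility.

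The assumption $\Lambda\le r/\varepsilon$ gives $\kappa\le C$. Also $\Lambda'$ increases with $\Lambda$, and $\Lambda'\sim\Lambda$ when $\Lambda=O(\log r)$. So for large $r$ we have $\Lambda'\ge(2+\varepsilon/2)\log r$ in regime (b), and $\Lambda'\ge(8+\varepsilon/2)\log r$ in regime (c).

### A. Resolved and unresolved clusters

Fix $\delta\le1/32$, sufficiently small in terms of $\varepsilon$. For $R\subseteq[r]$ put $B=[r]\setminus R$ and
$$\mathcal N_R=\{P\in\mathcal D:\ P_{ii}\ge1-\delta\text{ for }i\in R,\quad P_{ii}\le\delta\text{ for }i\in B\}.$$
Let $\mathcal N_R^*$ be the subset on which all rows indexed by $B$ coincide. Both sets are closed and convex. Note that $T$ preserves equality of rows.

**Lemma 5.** *In regimes (b) and (c), a stable fixed point that resolves $R$ lies in $\mathcal N_R$.*

*Proof.* Stability and (11) give $a_i\le C/\Lambda$. Apply (15) with the full set $[r]$, for which $d\le2\Lambda$. It shows that each $P_{ii}$ is within $C/\sqrt\Lambda$ of $0$ or $1$. ∎

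**Lemma 6.** *Let $P\in\mathcal N_R$.*

1. *In regimes (b) and (c), $1-T(P)_{ii}$ is negligible for $i\in R$.*
2. *In regime (b), $T(P)_{ii}$ is negligible for $i\in B$.*
3. *In regime (c), $\sum_{j\in R}T(P)_{ij}$ is negligible for $i\in B$.*

*Proof.* By (6), and because $\Lambda'I-Q$ is semidefinite,
$$Q_{ii}\ge(1-\delta)\Lambda',\qquad |Q_{ij}|\le\sqrt\delta\,\Lambda'\qquad(i\in R,\ j\ne i). \tag{17}$$

*Part 1.* Given $t=i$, we have $\log L_i=Q_{ii}/2+\mu_i\cdot Z$ and $\mathbb E_iL_j=e^{Q_{ij}}$. The event $\mu_i\cdot Z<-\sqrt\delta\,\Lambda'$ has probability at most $e^{-\delta\Lambda'/2}$. Outside it, use $1-p_i\le\sum_{j\ne i}L_j/L_i$. This gives
$$1-T(P)_{ii}\le e^{-\delta\Lambda'/2}+r\exp\Big[-\Lambda'\Big(\frac{1-\delta}{2}-2\sqrt\delta\Big)\Big].$$
For small $\delta$ this is negligible, because $\log r\le\Lambda'/(2+\varepsilon/2)$.

*Part 2.* If $\ell\ge r/2$, then (7) and (14) give $T(P)_{ii}\le e^{2\delta\Lambda}/\ell\le2r^{-1/2}$, which is negligible in regime (b).

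Suppose instead that $|R|>r/2$. By (17), $d_{jk}\ge2(1-2\sqrt\delta)\Lambda'$ for distinct $j,k\in R$. The Sudakov–Fernique inequality [20] states that the expected maximum of a centered Gaussian family increases with the variances of its increments. Comparing with independent variables, we get
$$\mathbb E\max_{j\in R}(\mu_j-\mu_i)\cdot Z\ge(1-o(1))\sqrt{2(1-2\sqrt\delta)\Lambda\log r}\ge(1-o(1))\,\Lambda\sqrt{\frac{2(1-2\sqrt\delta)}{8-\varepsilon}} .$$
On the other hand $d_{ij}/2\le(1+\delta)\Lambda/2$ by (7). Since $\sqrt{2/(8-\varepsilon)}>1/2$, equation (16) shows that $Y=\max_{j\in R}\log(L_j/L_i)$ has mean at least $c\Lambda$ for small $\delta$.

The variable $Y$ is a $\sqrt{2\Lambda}$-Lipschitz function of $Z$. By Gaussian concentration, $Y\ge c\Lambda/2$ outside an event of negligible probability. Since $p_i\le\min(1,e^{-Y})$, the claim follows.

*Part 3.* For $j\in R$, (17) gives $d_{ij}\ge(1-3\sqrt\delta)\Lambda'$. Also $p_j\le\sqrt{L_j/L_i}$, so $\mathbb E_ip_j\le e^{-d_{ij}/8}$ by (16). Sum over $j$ and use $\log r\le\Lambda'/(8+\varepsilon/2)$. ∎

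### B. Below the threshold $8\log r$

*Proof of Theorem 1(a).* Let $\Lambda_0=(2-\varepsilon)\log r$. Consider first the channel $Q=\Lambda_0I$, with $t=i$, so that $L_i=e^{\Lambda_0/2+\sqrt{\Lambda_0}Z_i}$. The number of $j\ne i$ with $Z_j\ge\sqrt{\Lambda_0}$ is binomial with mean $r^{\varepsilon/2-o(1)}$, and each such $j$ has $L_j\ge e^{\Lambda_0/2}$. Hence $p_i\to0$ in probability, and $\mathbb E_ip_i\to0$.

Every $P\in\mathcal D$ has $Q\preceq\Lambda_0I$. The monotonicity noted after (3) therefore puts $T(P)$ in $\mathcal N_\emptyset$. On this convex set, (7) and (14) give $T(P)_{ii}\le r^{-1/2}$, so $\|T'\|\le4\Lambda r^{-1/2}<1$ by (11). The fixed point is thus unique and attracting. ∎

*Proof of Theorem 1(b).* We first check that $\mathcal N_R^*$ is nonempty. If $\ell\ge1/\delta$, it contains the block matrix $I_R\oplus J_B/\ell$.

If $\ell<1/\delta$, consider side information that reports the true label when it lies in $R$, and a uniform element of $R$ otherwise. Its confusion matrix has diagonal entries $|R|/r$ on $R$ and $1/r$ on $B$, and its rows in $B$ coincide. It belongs to $\mathcal N_R^*$ for large $r$.

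By parts 1 and 2 of Lemma 6, $T$ maps $\mathcal N_R$ into itself, and every $a_i$ is negligible there. By (11), $T$ is a contraction of $\mathcal N_R$. Its unique fixed point is attracting, and it lies in the nonempty closed invariant subset $\mathcal N_R^*$. Lemma 5 excludes any other stable fixed point. The bound on $1-P_{ii}$ is part 1 of Lemma 6. ∎

### C. Above the threshold $8\log r$

*Proof of Theorem 1(c).* For $P\in\mathcal N_R$ with $\ell\ge1$, define
$$\omega(P)=\Lambda\max_{i,j\in B}(e_i-e_j)^\top P(e_i-e_j).$$
This function is convex and vanishes on $\mathcal N_R^*$. By (7) it bounds the quantity $d$ of Lemma 4.

**Step 1: a sharper bound on the derivative.** Let $\mathcal G$ be the event $\sum_{j\in R}p_j\le1/2$. Apply (10) with $D=\operatorname{diag}(p)$ on $\mathcal G$ and $D_{ii}=2p_i(1-p_i)$ outside $\mathcal G$.

For $i\in R$ we always have $D_{ii}\le2p_i(1-p_i)$, so $r\,\mathbb ED_{ii}^2\le4a_i$ is negligible. For $i\in B$, Markov's inequality gives
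$$r\,\mathbb ED_{ii}^2\le T(P)_{ii}+4\,\mathbb P_i(\mathcal G^c)\le T(P)_{ii}+8\sum_{j\in R}T(P)_{ij}.$$
By (14) and part 3 of Lemma 6,
$$\|T'(P)\|\le\frac{\Lambda}{\ell}\,e^{\omega(P)}+{\rm negl}\qquad\text{on }\mathcal N_R. \tag{18}$$
The first term is absent when $\ell=0$.

**Step 2: existence.** Suppose $\ell=0$ or $\ell\ge\Lambda+1/\Lambda$. The set $\mathcal N_R^*$ contains $I_R\oplus J_B/\ell$. It is invariant under $T$, by part 1 of Lemma 6 and the bound $T(P)_{ii}\le1/\ell$ for $i\in B$. By (18), $T$ contracts it. So it contains a unique fixed point $P_R$, which is attracting. For $\ell=0$ we have $\mathcal N_R^*=\mathcal N_R$, and Lemma 5 finishes the proof.

From now on, let $P$ be any stable fixed point resolving $R$, with $\ell\ge1$. By Lemma 5, $P\in\mathcal N_R$. We must show that $\ell>\Lambda$ and $P=P_R$.

**Step 3: the unresolved clusters are close together.** Let $u=\Lambda\max_{i\in B}P_{ii}$, so that $d\le\omega(P)\le2u$. For $i\in B$ we have $\tilde p_i-p_i=\tilde p_i\sum_{j\in R}p_j$. Part 3 of Lemma 6 and (11) then give
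$$\mathbb E_i\tilde p_i=P_{ii}+{\rm negl},\qquad \tilde a_i\le C/\Lambda .$$
The second alternative in (15) would give $P_{ii}\ge1-C/\sqrt\Lambda$, which is false. The first alternative gives $u\le C(1+\sqrt u)$. Hence
$$P_{ii}\le C/\Lambda\quad(i\in B),\qquad \omega(P)\le C. \tag{19}$$

If $\ell\ge\Lambda^2$, then (18) and (19) show that $\|T'\|<1$ on the segment from $P$ to $P_R$. Both endpoints are fixed, so $P=P_R$. We may therefore assume $\ell<\Lambda^2$, and powers of $\ell$ no longer affect negligibility.

**Step 4: a precise stability inequality.** For $i\in B$ let $w_i=e_i-\mathbf 1_B/\ell$ and $\theta_i=w_i^\top Pw_i\ge0$. Put $\theta=\max_i\theta_i$. Part 3 of Lemma 6 gives $\sum_{j\in B}P_{ij}=1-{\rm negl}$. Using this and $e_i-e_j=w_i-w_j$, we obtain
$$P_{ii}=\frac1\ell+\theta_i+{\rm negl},\qquad \omega(P)\le4\Lambda\theta. \tag{20}$$
In particular $1/\ell+\theta\le C/\Lambda$, by (19).

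Choose $i$ with $\theta_i=\theta$. By (8), $w_i^\top\Sigma w_i\ge p_i\sum_{j\in B\setminus\{i\}}p_j$. Bayes' rule and part 3 of Lemma 6 then give $r\,\mathbb E(w_i^\top\Sigma w_i)^2\ge\tilde a_i-{\rm negl}$. Stability and (9) imply
$$\Lambda\tilde a_i\le(1-1/\ell+\kappa\theta)^2+{\rm negl}.$$

The function $x(1-x)^2$ has second derivative at least $-4$ on $[0,1]$, so
$$\tilde a_i\ge(1/\ell+\theta)(1-1/\ell-\theta)^2-2\operatorname{Var}_i(\tilde p_i)-{\rm negl}.$$
By (14), (19) and (20), the variance is at most $C\Lambda\theta/\ell^2\le C\theta/\Lambda$. Combining the last two displays and dividing by $(1-1/\ell-\theta)^2$ gives
$$\Lambda/\ell+\Lambda\theta\le1+C\theta+{\rm negl}.$$
Put $\bar u=\Lambda/\ell$, $v_i=\Lambda\theta_i$ and $v=\Lambda\theta$. For large $\Lambda$ we have $C\theta\le v/4$, and therefore
$$\bar u+\tfrac34v\le1+{\rm negl}. \tag{21}$$

**Step 5: the unresolved clusters coincide.** Insert (20) into (13). Since $1/\Lambda\le\bar u\le C$, negligible changes in the arguments of $\psi$ change its values negligibly. Thus
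$$\sum_{i\in B}\big[\psi(\bar u+v_i)-\psi(\bar u)\big]\le{\rm negl}.$$
The inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$, together with (21), gives
$$\psi(\bar u+v_i)-\psi(\bar u)\ge v_i\,\frac{1-\bar u-v_i/2}{\bar u+v_i/2}\ge\frac{v_i\,v}{8}-{\rm negl}.$$
Summing over $i$ shows that $v^2$ is negligible. By (20), so is $\omega(P)$.

By (21), $\ell\ge\Lambda-{\rm negl}$. The hypothesis $|\ell-\Lambda|\ge1/\Lambda$ then forces $\ell\ge\Lambda+1/\Lambda$, so $P_R$ exists. On the segment from $P$ to $P_R$, (18) gives $\|T'\|\le\Lambda/\ell+{\rm negl}<1$. Hence $P=P_R$. ∎

The proof also exhibits starting points that are trapped. Suppose $\ell\ge\Lambda+1/\Lambda$, and start AMP from the exact membership of the clusters in $R$. By Step 2 its SE converges to $P_R$. Basins of attraction are open, so the same holds if the initial information also includes a sufficiently small positive fraction of the other labels. AMP keeps the clusters in $R$ and forgets how to tell the others apart.

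### D. Leaving the uninformative state

*Proof of Theorem 3.* Let $h(x)=e^x-1-x$. For $Q\in\mathcal Q$ put $L_Q=\frac1r\sum_iL_i$. Under the standard Gaussian law $\gamma$ we have $K(Q)=\mathbb E_\gamma[L_Q\log L_Q]$. Since the entries of $Q$ sum to zero,
$$\chi(Q):=\mathbb E_\gamma(L_Q-1)^2=\frac1{r^2}\sum_{i,j}h(Q_{ij}).$$
The function $L_Q$ is the image of $L_{2Q}$ under the Gaussian noise operator with correlation $1/\sqrt2$. By hypercontractivity [21], this operator is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$. Also
$$|(1+x)\log(1+x)-x-x^2/2|\le|x|^3/2\qquad(x\ge-1).$$
These two facts give
$$|K(Q)-\tfrac12\chi(Q)|\le\tfrac12\chi(2Q)^{3/2}. \tag{22}$$

Let $s=\|Q\|_F$. We have $\sum_{i,j}Q_{ij}^k\le s^k$ for $k\ge2$. Since $Q$ is semidefinite, $\sum_{i,j}Q_{ij}^3\le s^2\max_iQ_{ii}$. Expanding $h$ in its power series therefore gives
$$\sum_{i,j}h(Q_{ij})\le h(s)-\frac{s^2}{6}\Big(s-\max_iQ_{ii}\Big). \tag{23}$$
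Now use $\rho^2=\lambda r^2/\alpha$ in (5). By (22) and (23), uniformly for bounded $s$,
$$\frac{r^2}{\alpha}\phi(Q)=\frac{s^2}{4\lambda}-\frac12\sum_{i,j}h(Q_{ij})+O(1/r)\ \ge\ F(s)+\frac{s^2}{12}\Big(s-\max_iQ_{ii}\Big)-O(1/r), \tag{24}$$
where $F(s)=s^2/(4\lambda)-h(s)/2$. On $[0,\infty)$ the function $F$ attains its maximum $\Psi>0$ at $s_*$, and it tends to $-\infty$.

*Lower bound.* By Lemma 2 and Theorem 1(c), every local minimum other than $0$ resolves a cluster. By (6), its norm is then at least a constant times $r$. So every admissible path crosses the sphere $\|Q\|_F=s_*$, where (24) gives $\phi\ge\alpha r^{-2}(\Psi-o(1))$. If the height of the path is $\alpha r^{-2}(\Psi+o(1))$, then $Q_{ii}=s_*-o(1)$ for some $i$ at the crossing. This means $\|Q-s_*e_ie_i^\top\|_F=o(1)$.

*Upper bound.* Let $w=\Pi e_1/|\Pi e_1|$, and fix $s_1$ with $F(s_1)<0$. Along the ray $Q=s\,ww^\top$, $0\le s\le s_1$, we have $Q_{11}=s(1-1/r)$. Since $h\ge0$, the equality in (24) gives $r^2\phi/\alpha\le F(s)+O(1/r)$. So the ray reaches the set $\{\phi<0\}$ with height at most $\alpha r^{-2}(\Psi+o(1))$.

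The component of $\{\phi<0\}$ containing $s_1ww^\top$ is relatively open in the convex set $\mathcal Q$, hence path-connected. Its closure is compact in $\mathcal Q$, since $\phi\to\infty$ when an eigenvalue of $Q$ approaches $\rho$. As $\phi=0$ on its relative boundary, it contains a local minimum. The path can be continued to this minimum without increasing its height.

*Symmetric paths.* Such a path must pass through $s_*\Pi$, because the other local minima have a diagonal entry of order $r$. We have $\chi(s_*\Pi)=h(s_*)/r+O(r^{-2})$ and $\chi(2s_*\Pi)=O(1/r)$. By (5) and (22), $\phi(s_*\Pi)=\frac\alpha r(\Psi+o(1))$. ∎

## VI. Conclusion

States that recover only some of the clusters persist at infinite size. For large $r$ they are, apart from the two symmetric solutions, the only stable states of the SE. Theorem 1 lists them, leaving open only the windows around $\Lambda=2\log r$ and $\Lambda=8\log r$ and at most one borderline value of $\ell$.

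Theorem 3 suggests why such states were visible in [1]. The extensive barrier is $n\mathcal B\approx\Psi m/r^2$, so the relevant measure of system size is $m/r^2$. This equals $50$ in the experiment of [1] with $r=20$, $\alpha=2$ and $m=20000$. At $\rho=12$ the leading-order formula gives $n\mathcal B\approx0.7$, against about $14$ along symmetric states. These numbers are only indicative: $r=20$ is not asymptotic, and we have not proved that the barrier controls the escape probability of AMP at finite $n$.

## Appendix: Global minima are symmetric

We prove Theorem 2(b). Let $Q\in\mathcal Q$ have eigenvalues $q_1\le\dots\le q_{r-1}$ on $\mathbf 1^\perp$, with $q_1<q_{r-1}$. It suffices to show that
$$\phi(Q)>\frac1{r-1}\sum_k\phi(q_k\Pi).$$
The trace term of (5) contributes equally to both sides, so only $K$ needs to be compared.

Write $M(Q)=\mathbb E[pp^\top]$. Let $Q_\tau$ be $Q$ with its eigenvalues capped at $\tau$, and let $\Pi_\tau$ project onto the eigenvectors of $Q$ with eigenvalue above $\tau$. Then $Q_\tau\preceq\tau\Pi$. By permutation symmetry, $M(\tau\Pi)$ acts on $\mathbf 1^\perp$ as a scalar $\beta(\tau)$. By (3) and the monotonicity of $M$,
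$$K(Q)=\frac12\int_0^\infty\operatorname{Tr}\big(\Pi_\tau M(Q_\tau)\big)\,d\tau\le\frac12\sum_k\int_0^{q_k}\beta(\tau)\,d\tau=\frac1{r-1}\sum_kK(q_k\Pi).$$

To see that the inequality is strict, take $\tau\in(q_1,q_{r-1})$. Let $v,w\perp\mathbf 1$ be unit eigenvectors for $q_{r-1}$ and $q_1$. By (3), $\operatorname{Tr}\big(\Pi_\tau[M(\tau\Pi)-M(Q_\tau)]\big)$ is at least $\tau-q_1$ times the average of $\mathbb E(v^\top\Sigma w)^2$ along the segment from $Q_\tau$ to $\tau\Pi$.

In the interior of this segment the channel matrix has rank $r-1$, so $p$ has a density on the simplex. The graph of pairs $\{i,j\}$ with $v_i\ne v_j$ is connected and $w$ is not constant. So some pair has $(v_i-v_j)(w_i-w_j)\ne0$. By (8), $v^\top\Sigma w$ is then a nonzero homogeneous polynomial in $p$, and its mean square is positive. ∎
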